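# A short proof of the goal-oriented error representation for Dirichlet boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Yücel's representation of the error in the objective functional for a box constrained Dirichlet boundary control problem. The state solves a convection diffusion equation on a convex polygon and is discretized by the local discontinuous Galerkin method. The proof evaluates one bilinear form at one pair of arguments in two ways, and needs neither a Lagrangian nor a Taylor expansion. The published formula requires a change of sign in one data oscillation term, and we prove it with that correction. Its derivation also takes the discrete adjoint to vanish on the boundary. We remove this assumption by adding an explicit term, which is zero when the assumption holds. Two examples show that both amendments are necessary.

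*Keywords:* Dirichlet boundary control; local discontinuous Galerkin; dual-weighted residuals; a posteriori error representation; convection diffusion equation

## 1. Introduction

When an optimization problem governed by a partial differential equation is solved numerically, the quantity of interest is often the optimal value. An adaptive finite element method then needs to know how much each part of the mesh contributes to the error in that value. The dual-weighted residual method [1,2] supplies this information through an identity in which the state residual is weighted by the adjoint and the adjoint residual by the state.

We consider such an identity for the problem

$$\underset{u\in U^{ad}}{\text{minimize}}\quad J(y,u)=\frac12\|y-y^d\|_{L^2(\Omega)}^2+\frac\omega2\|u\|_{L^2(\Gamma)}^2 \tag{1}$$

subject to

$$\nabla\cdot(-\epsilon\nabla y+\beta y)+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{2}$$

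Here $\Omega\subset\mathbb R^2$ is a convex polygon with boundary $\Gamma$ and outer unit normal $\mathbf n$. The constants $\epsilon,\alpha,\omega$ are positive, $\beta\in(W^{1,\infty}(\Omega))^2$ is divergence free, and $f,y^d\in L^2(\Omega)$. For real numbers $u^a\le u^b$, the admissible set is $U^{ad}=\{u\in L^2(\Gamma):u^a\le u\le u^b\text{ a.e.}\}$. The problem has a unique solution, with $y\in H^1(\Omega)$. It is characterized by the existence of an adjoint $z\in H^2(\Omega)\cap H^1_0(\Omega)$ such that

$$\nabla\cdot(-\epsilon\nabla z-\beta z)+\alpha z=y-y^d\ \text{ in }\Omega, \tag{3a}$$

$$\int_\Gamma(\omega u-\epsilon\,\partial_{\mathbf n}z)(w-u)\,ds\ge0\qquad\forall w\in U^{ad}; \tag{3b}$$

see [3] and [4, Section 2].

Yücel [5, Theorem 3.2] treats the local discontinuous Galerkin (LDG) discretization of (1)–(2). His main result splits the error in $J$ into weighted residuals, a mismatch in complementarity, and data oscillations. The proof follows Hintermüller and Hoppe [6], to whom this splitting goes back. It uses a continuous and a discrete Lagrangian, an intermediate theorem involving their Hessian, and three Taylor expansions.

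Two shorter routes are known for related problems. Becker and Rannacher apply the trapezoidal rule to the derivative of the Lagrangian; see [2] and [7, Proposition 1]. Vexler and Wollner [8] extend this approach to control constraints, and it remains in current use [9]. To apply it here, one has to set up the Lagrangian and compute its value and its derivative at both solutions. One must then correct for the failure of the discrete solution to be a stationary point of that functional. Günther and Hinze [10] instead work from the optimality systems, for conforming discretizations with state constraints; see also [11]. Their work is the closest to ours, and we credit to it the idea of treating the error in the cost as a difference of squares.

Our contribution is to reduce the derivation to a single evaluation. We pair the *difference* of the two states with the *sum* of the two adjoints in the LDG form. The state equations give one expression for this number and the adjoint equations give another. Their equality is the error representation, including the constraint and data terms. No auxiliary functional, derivative, or intermediate representation is needed.

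The formula in [5] is not correct as printed, so our statement differs from it in two respects. First, one sign in the oscillation term is reversed. Second, [5] takes the discrete adjoint to vanish on $\Gamma$, which the scheme does not enforce. We do not assume this, and obtain an additional term that vanishes under that assumption. We add no hypothesis to those of [5].

Section 2 sets out the two optimality systems. Section 3 contains the theorem, its proof, and the comparison with [5]. Section 4 shows by examples that both amendments are needed, and Section 5 concludes.

## 2. Model problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for those of $L^2(\Gamma)$. The inflow boundary is $\Gamma^-=\{x\in\Gamma:\beta\cdot\mathbf n<0\}$, and $\Gamma^+=\Gamma\setminus\Gamma^-$.

Let $\mathcal T_h$ be a conforming triangulation of $\Omega$ with set of interior edges $\mathcal E_h^0$. On an edge shared by $K$ and $K'$, put

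$$\{v\}=\tfrac12(v|_K+v|_{K'}),\qquad [\![v]\!]=v|_K\mathbf n_K+v|_{K'}\mathbf n_{K'},\qquad [\![\mathbf r]\!]=\mathbf r|_K\cdot\mathbf n_K+\mathbf r|_{K'}\cdot\mathbf n_{K'}.$$

Fields in $H(\operatorname{div};\Omega)$ have zero jump. Let $V_h$ and $U_h$ be the spaces of discontinuous piecewise linear functions on $\mathcal T_h$ and on the boundary edges, respectively. Set $\mathbf W_h=V_h^2$ and $S_h=V_h\times\mathbf W_h$.

For bounded flux parameters $C_{11},\mathbf C_{12},\mathbf D_{11}$, the LDG forms of [5] are

$$a(\mathbf q,\mathbf r)=(\mathbf q,\mathbf r),$$

$$b(y,\mathbf r)=\sum_{K\in\mathcal T_h}\int_K\epsilon^{1/2}y\,\nabla\cdot\mathbf r\,dx-\sum_{E\in\mathcal E_h^0}\int_E\epsilon^{1/2}\big(\{y\}+\mathbf C_{12}\cdot[\![y]\!]\big)[\![\mathbf r]\!]\,ds,$$

$$\begin{aligned}c(y,v)={}&\sum_{K\in\mathcal T_h}\int_K(\alpha yv-y\,\beta\cdot\nabla v)\,dx+\int_{\Gamma^+}(\beta\cdot\mathbf n)\,yv\,ds-\langle\epsilon^{1/2}C_{11}y,v\rangle\\&+\sum_{E\in\mathcal E_h^0}\int_E\Big(\big(\{y\}+\mathbf D_{11}\cdot[\![y]\!]\big)\beta-\epsilon^{1/2}C_{11}[\![y]\!]\Big)\cdot[\![v]\!]\,ds.\end{aligned}$$

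We group each scalar unknown with its flux, writing $Y=(y,\mathbf q)$, $Z=(z,\mathbf p)$ and $\Phi=(\phi,\boldsymbol\psi)$, and define

$$B(Y,Z)=a(\mathbf q,\mathbf p)+b(y,\mathbf p)-b(z,\mathbf q)+c(y,z), \tag{4}$$

$$M(u,Z)=\langle u,\ \epsilon^{1/2}\mathbf p\cdot\mathbf n+\kappa z\rangle,\qquad \kappa=\chi_{\Gamma^-}|\beta\cdot\mathbf n|-\epsilon^{1/2}C_{11}. \tag{5}$$

Thus $M$ is the sum of the forms $m_1$ and $m_2$ of [5]. For the inflow part of $\kappa$ we use the sign given by the upwind flux, as in [4]; the opposite sign is printed in [5]. Theorem 3.1 and its proof hold for every $\kappa\in L^\infty(\Gamma)$, so they cover either choice.

Let $f_h,y_h^d\in V_h$ and $u_h^a,u_h^b\in U_h$ be any approximations of the data, and put

$$J_h(y_h,u_h)=\frac12\|y_h-y_h^d\|^2+\frac\omega2\|u_h\|_\Gamma^2.$$

A discrete solution consists of $Y_h=(y_h,\mathbf q_h)$ and $Z_h=(z_h,\mathbf p_h)$ in $S_h$, a control $u_h\in U_h$, and a multiplier $\sigma_h=\sigma_h^b-\sigma_h^a$ with $\sigma_h^a,\sigma_h^b\in L^2(\Gamma)$. Of the discrete optimality system [5, (17)–(19)] we use only the relations

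$$B(Y_h,\Phi)=M(u_h,\Phi)+(f_h,\phi)\qquad\forall\Phi\in S_h, \tag{6a}$$

$$B(\Phi,Z_h)=(y_h-y_h^d,\phi)\qquad\forall\Phi\in S_h, \tag{6b}$$

$$\omega u_h+\epsilon^{1/2}\mathbf p_h\cdot\mathbf n+\sigma_h=0\quad\text{on }\Gamma, \tag{6c}$$

$$\langle\sigma_h^b,u_h-u_h^b\rangle=\langle\sigma_h^a,u_h^a-u_h\rangle=0. \tag{6d}$$

Their continuous counterparts, with $\sigma=\sigma^b-\sigma^a$, are

$$B(Y,\Phi)=M(u,\Phi)+(f,\phi)\qquad\forall\Phi\in S_h+\mathbb RZ, \tag{7a}$$

$$B(\Phi,Z)=(y-y^d,\phi)\qquad\forall\Phi\in S_h+\mathbb RY, \tag{7b}$$

$$\omega u+\epsilon^{1/2}\mathbf p\cdot\mathbf n+\sigma=0,\qquad z=0\quad\text{on }\Gamma, \tag{7c}$$

$$\langle\sigma^b,u-u^b\rangle=\langle\sigma^a,u^a-u\rangle=0. \tag{7d}$$

These relations, with larger test spaces, are the hypothesis of the theorem in [5]; see [5, (6f), (22), (23)]. For completeness we check that the solution of (1)–(2) satisfies them without additional regularity.

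**Lemma 2.1.** *Let $y\in H^1(\Omega)$, $u\in U^{ad}$ and $z\in H^2(\Omega)\cap H_0^1(\Omega)$ solve (2)–(3), and let $\kappa$ be as in (5). Then (7) holds with $\mathbf q=\epsilon^{1/2}\nabla y$, $\mathbf p=-\epsilon^{1/2}\nabla z$, and with $\sigma^b,\sigma^a$ the positive and negative parts of $\sigma=\epsilon\,\partial_{\mathbf n}z-\omega u$.*

**Proof.** We have $\mathbf p\in(H^1(\Omega))^2$ and, by (2), $\mathbf q\in H(\operatorname{div};\Omega)$. Hence $y,\mathbf q,z,\mathbf p$ have no jumps. For piecewise $H^1$ functions $\phi,\boldsymbol\psi$, the definitions and elementwise integration by parts give

$$\begin{aligned}
b(y,\boldsymbol\psi)&=-(\mathbf q,\boldsymbol\psi)+\langle u,\epsilon^{1/2}\boldsymbol\psi\cdot\mathbf n\rangle, & b(z,\boldsymbol\psi)&=(\mathbf p,\boldsymbol\psi),\\
b(\phi,\mathbf q)&=(\epsilon\Delta y,\phi), & b(\phi,\mathbf p)&=-(\epsilon\Delta z,\phi),\\
c(y,\phi)&=(\beta\cdot\nabla y+\alpha y,\phi)+\langle u,\kappa\phi\rangle, & c(\phi,z)&=(-\beta\cdot\nabla z+\alpha z,\phi).
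\end{aligned}$$

The formula for $b(z,\boldsymbol\psi)$ also holds for $\boldsymbol\psi=\mathbf q$, because $z\in H_0^1(\Omega)$. The left column and (2) yield (7a), and the right column and (3a) yield (7b). Relation (7c) holds by definition. Testing (3b) with $w=u^b$ on $\{\sigma>0\}$ and $w=u$ elsewhere gives $\langle\sigma^b,u^b-u\rangle\le0$. The integrand is nonnegative, so the integral vanishes. The lower bound is treated in the same way, which proves (7d). □

## 3. Goal-oriented error control

The state and adjoint residuals of the discrete solution are the linear functionals

$$\rho(\Phi)=M(u_h,\Phi)+(f_h,\phi)-B(Y_h,\Phi),\qquad \rho^*(\Phi)=(y_h-y_h^d,\phi)-B(\Phi,Z_h). \tag{8}$$

**Theorem 3.1.** *Assume (6) and (7), and let $\iota_hY,\iota_hZ\in S_h$ and $\pi_hu\in U_h$ be arbitrary. Then*

$$J(y,u)-J_h(y_h,u_h)=-r+\Psi_h+\mathrm{osc}_h+\Lambda_h, \tag{9}$$

*where the weighted residual, the mismatch in complementarity, the data oscillation and the boundary term are*

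$$r=\frac12\Big(\rho(\iota_hZ-Z)+\rho^*(\iota_hY-Y)+\langle\omega u_h+\epsilon^{1/2}\mathbf p_h\cdot\mathbf n+\sigma_h,\ \pi_hu-u\rangle\Big), \tag{10}$$

$$\Psi_h=\frac12\Big(\langle\sigma_h^b,u_h^b-u\rangle+\langle\sigma_h^a,u-u_h^a\rangle+\langle\sigma^b,u_h-u^b\rangle+\langle\sigma^a,u^a-u_h\rangle\Big), \tag{11}$$

$$\mathrm{osc}_h=\frac12(f-f_h,z+z_h)-\frac12\big(y^d-y_h^d,\ (y-y^d)+(y_h-y_h^d)\big), \tag{12}$$

$$\Lambda_h=\frac12\langle\kappa z_h,u-u_h\rangle. \tag{13}$$

*In particular, if $z_h=0$ on $\Gamma$, then $J(y,u)-J_h(y_h,u_h)=-r+\Psi_h+\mathrm{osc}_h$.*

**Proof.** By (6a) and (6b), both residuals vanish on $S_h$. Together with (6c), (6d) and (7d), this reduces (10) and (11) to

$$-2r=\rho(Z)+\rho^*(Y),\qquad -2\Psi_h=\langle\sigma+\sigma_h,u-u_h\rangle.$$

Put $d=y-y^d$ and $d_h=y_h-y_h^d$. We evaluate $B(Y-Y_h,Z+Z_h)$ twice, using (8) first with (7b) and then with (7a):

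$$\begin{aligned}(d+d_h,y-y_h)-\rho^*(Y)&=B(Y-Y_h,Z+Z_h)\\&=M(u-u_h,Z+Z_h)+(f-f_h,z+z_h)+\rho(Z).\end{aligned} \tag{14}$$

Since $y-y_h=(d-d_h)+(y^d-y_h^d)$, we have

$$(d+d_h,y-y_h)=\|d\|^2-\|d_h\|^2+(y^d-y_h^d,d+d_h).$$

By (5), (6c) and (7c),

$$\begin{aligned}-M(u-u_h,Z+Z_h)&=\langle u-u_h,\ \omega(u+u_h)+\sigma+\sigma_h-\kappa z_h\rangle\\&=\omega\|u\|_\Gamma^2-\omega\|u_h\|_\Gamma^2-2\Psi_h-2\Lambda_h.\end{aligned}$$

The four squared norms add up to $2J(y,u)-2J_h(y_h,u_h)$, so (14) is (9) multiplied by two. □

We now compare (9) term by term with [5, Theorem 3.2].

### 3.1. Primal–dual weighted residuals, mismatch and boundary term

Choose $\iota_hY=(i_hy,I_h\mathbf q)$, $\iota_hZ=(i_hz,I_h\mathbf p)$ and $\pi_hu$ to be the interpolants used in [5]. Writing out $B$ and $M$ turns (10) into [5, (34)], and (11) is [5, (35)]. These two terms are therefore unchanged.

The term $\Lambda_h$ is absent from [5] because $z_h$ is taken to vanish on $\Gamma$ there, in order to make the discrete Lagrangian stationary; see the text following [5, (27)].

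The term can also be removed by changing the scheme. Suppose that (6c) is replaced by

$$\omega u_h+\epsilon^{1/2}\mathbf p_h\cdot\mathbf n+\kappa z_h+\sigma_h=0,$$

which corresponds to the optimality condition [4, (18)], and that $\kappa z_h$ is likewise added to the control residual in (10). Then $\kappa z_h$ drops out of the last display of the proof. For that scheme, (9) holds without $\Lambda_h$ and with no assumption on $z_h$.

### 3.2. Primal–dual weighted data oscillations

Using $(y^d-y_h^d,y^d+y_h^d)=\|y^d\|^2-\|y_h^d\|^2$, we can expand (12) as

$$\begin{aligned}\mathrm{osc}_h={}&\frac12(f-f_h,z-z_h)+\frac12(y^d-y_h^d,y-y_h)\\&+\frac12\|y^d\|^2-\frac12\|y_h^d\|^2+(y_h^d-y^d,y)+(f-f_h,z_h).\end{aligned} \tag{15}$$

This is [5, (36)], except that the second summand is printed there with a minus sign. The printed expression thus equals

$$\mathrm{osc}_h-(y^d-y_h^d,y-y_h). \tag{16}$$

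The missing product is present in [5, Theorem 3.1] and is lost in the display following [5, (39)]. The correction does not alter the oscillation indicator of [5, Section 3.3], which estimates this summand by a product of norms.

## 4. Examples

In both examples $\beta=0$, so the sign convention for the inflow term plays no role. The bounds satisfy $u_h^a=u^a<0<u^b=u_h^b$. The discrete data will be $f_h=P_hf$ and $y_h^d=P_hy^d$, where $P_h$ is the $L^2$-projection onto $V_h$.

Let $L=-\epsilon\Delta+\alpha$, and let $\mathcal D$ be the space of smooth functions with compact support in the union of the open triangles. For $v\in\mathcal D$, integration by parts gives $P_h\Delta v=0$, and hence $P_hLv=\alpha P_hv$. Also $P_h\mathcal D=V_h$, since no nonzero element of $V_h$ is orthogonal to $\mathcal D$. Finally, any $y,z\in\mathcal D$ solve (2)–(3), with $u=0$ and zero multipliers, for the data

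$$f=Ly,\qquad y^d=y-Lz. \tag{17}$$

### 4.1. Example 1: the sign must be corrected

Take $0\ne v\in\mathcal D$, and use (17) with $y=\Delta v\neq0$ and $z=0$. Then $y^d=y$ and $f_h=y_h^d=0$, so the zero tuple solves the discrete optimality system. In particular $z_h=0$ on $\Gamma$.

Both objective values vanish, as do $r$, $\Psi_h$, $\mathrm{osc}_h$ and $\Lambda_h$, in agreement with (9). The printed oscillation term (16), however, equals $-\|y\|^2$. The uncorrected formula would therefore assert $0=-\|y\|^2$, which is false.

### 4.2. Example 2: the boundary term cannot be omitted

Let $C_{11}$ be a nonzero constant on $\Gamma$, so that $\kappa$ is one too. This holds for the choice $C_{11}=1/h_E$ of [5] when the boundary edges have equal length $h_E$.

We construct the discrete solution first. Put $z_h=1$ and define $\mathbf p_h\in\mathbf W_h$ by

$$(\mathbf p_h,\boldsymbol\psi)=b(1,\boldsymbol\psi)=\epsilon^{1/2}\langle1,\boldsymbol\psi\cdot\mathbf n\rangle\qquad\forall\boldsymbol\psi\in\mathbf W_h. \tag{18}$$

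The choice $\boldsymbol\psi(x)=x$ shows that $\mathbf p_h\ne0$. Set $u_h=-\omega^{-1}\epsilon^{1/2}\mathbf p_h\cdot\mathbf n$, take zero multipliers, and choose the bounds so that $u^a<u_h<u^b$. Put $y_h=0$, and let (6a) with $\phi=0$ define $\mathbf q_h$. Then let (6a) and (6b) with $\boldsymbol\psi=0$ define $f_h$ and $y_h^d$ in $V_h$. All of (6) now holds.

Next choose $y,z\in\mathcal D$ with $\alpha P_hy=f_h$ and $\alpha P_hz=P_hy-y_h^d$. The data (17) then have projections $f_h$ and $y_h^d$, and the optimal control is $u=0$. Taking $\boldsymbol\psi=\mathbf p_h$ in (18), we find

$$\Lambda_h=-\frac\kappa2\langle1,u_h\rangle=\frac{\kappa}{2\omega}\|\mathbf p_h\|^2\ne0.$$

## 5. Conclusions

The goal-oriented error representation for the LDG discretization of (1)–(2) follows from evaluating $B(Y-Y_h,Z+Z_h)$ once with the state equations and once with the adjoint equations. Beyond the optimality systems, the argument uses only bilinearity. It proves the representation of [5], with one sign corrected, when the discrete adjoint vanishes on the boundary, and it gives the exact additional term otherwise.
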